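\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Peq}{\textup{(P$_{=}$)}}
\newcommand{\Pu}{\textup{(P$_{u}$)}}

\begin{document}

\title{The complexity of scenario filtering in portfolio selection:\\ from one asset to exhaustive search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scenario filtering asks for a long-only portfolio of $n$ assets, and for $K$ out of $T$ observations to discard, so that the remaining returns reach a target mean with minimum variance. Puerto, Rodr\'iguez-Madrena, Ricca and Scozzari proved by reductions from Partition that testing feasibility is NP-hard if the target must be met with equality, or if the shares have upper bounds.

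In this paper we go from weak NP-hardness to the exponent of exhaustive search. We prove that the problem can be solved in time $\binom{T}{K}^{1-\varepsilon}$, up to polynomial factors and for some $\varepsilon>0$, if and only if exhaustive search can be beaten in the same sense for the satisfiability of arbitrary Boolean circuits. With upper bounds, feasibility alone is strongly NP-complete, and beating enumeration at any fixed ratio $K/T$ would beat it for CNF formulas of unbounded width. With an equality target, in contrast, feasibility can be tested in pseudo-polynomial time, or in the square root of the enumeration time. We also show that the basic problem is NP-hard with a single asset. For every fixed number of assets we give a fully polynomial approximation scheme that satisfies all constraints exactly.
\end{abstract}

\section{Introduction and motivation}

The Mean-Variance model of Markowitz \cite{Markowitz} is usually fed with historical returns, and a handful of extreme observations can determine the portfolio that it selects. Puerto et al.\ \cite{Puerto} proposed to let the model itself remove such observations. In their Problem (P), one chooses a portfolio of $n$ assets and filters $K$ of the $T$ scenarios. Both the variance and the required expected return are then computed on the scenarios that remain. They give a Mixed Integer Quadratic Programming model and a heuristic, and report that the exact model slows down rapidly as $K$ grows.

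The complexity results of \cite{Puerto} are its Propositions 1 and 2. They state that testing feasibility is NP-hard (i) when the expected return must equal its target, and (ii) when the shares have upper bounds. Both reductions start from Partition. Hence they exclude neither pseudo-polynomial algorithms nor algorithms that are exponentially faster than the enumeration of all $\binom{T}{K}$ filterings. Moreover, neither applies to the basic problem, whose feasibility is easy to test.

\medskip
\noindent The closest well-studied problem is the Least Trimmed Squares (LTS) regression of Rousseeuw \cite{Rousseeuw}, which is what Problem (P) becomes when the return and sign constraints are deleted. LTS is NP-hard \cite{Bernholt}. Price et al.\ \cite{Price} show that it is hard to approximate within any factor, and obtain a lower bound of about $T^{K/2}$ from a conjecture on weighted cliques. They build on the work of Gupte and Vaikuntanathan \cite{Gupte} on brute force for sparse regression. When the dimension is fixed, on the other hand, LTS is polynomially solvable, because the discarded observations are those with the largest residuals \cite{Mount}. Meng et al.\ \cite{Meng} recently built this property into a Branch and Bound method for a penalized version. We will see that the return constraint destroys it.

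Lower bounds on exponential running times have often been derived from the Exponential Time Hypothesis or its strong form, which concern formulas of bounded width. Brunner et al.\ \cite{Brunner} discuss the recent refutations of that hypothesis. They note that the hypothesis of Cygan et al.\ \cite{Cygan} remains open: for no $\varepsilon>0$ can satisfiability of CNF formulas with $N$ variables and $m$ clauses of arbitrary width be decided in time $2^{(1-\varepsilon)N}m^{O(1)}$. We make no assumption on formulas of bounded width, and we state our results as unconditional reductions.

\medskip
\noindent In this paper we prove that improving the exponent of enumeration for Problem (P) is \emph{equivalent} to improving it for the satisfiability of general circuits (Theorem \ref{th:equiv}). The same is true of merely deciding whether the optimal variance is zero, and so of approximation within any factor. Thus enumeration has the best possible exponent under the hypothesis of \cite{Cygan}, and also under the weaker hypothesis for circuits, which is the weakest that yields this conclusion. When a fixed percentage of the data is filtered, as in applications, we obtain a tight reduction from circuits of almost quadratic size (Theorem \ref{th:ratio}).

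The two feasibility problems of \cite{Puerto} turn out to be very different. Case (ii) is strongly NP-complete, and under the hypothesis of \cite{Cygan} enumeration has the best exponent for it at every fixed ratio $K/T$ (Theorem \ref{th:caps}). Case (i) admits neither strengthening (Proposition \ref{pr:eq}).

Finally, we consider few assets. Unlike LTS, Problem (P) is NP-hard already for $n=1$ (Proposition \ref{pr:one}). Nevertheless, a feasible solution within a factor $1+\varepsilon$ of the optimum can be found in time $((n+K)/\varepsilon)^{O(n)}$ times a polynomial, also with bounds on the shares (Theorem \ref{th:fptas}).

\medskip
\noindent Section 2 fixes the notation. Section 3 opens with the NP-hardness of the basic problem. Section 3.1 treats feasibility, Section 3.2 the equivalence with circuit satisfiability, and Section 3.3 the approximation algorithm. Section 4 collects some final remarks.

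\section{The Scenario Filtering models: Notation and definitions}

Let $r_{jt}$ be the rate of return of asset $j=1,\ldots,n$ in scenario $t=1,\ldots,T$. A portfolio $x$ has return $y_t(x)=\sum_j r_{jt}x_j$ in scenario $t$. Let $1\le K<T$ and $h=T-K$. We describe a filtering by the set $S$ of the $h$ \emph{retained} scenarios, or by the vector $z\in\{0,1\}^T$ with $z_t=1$ exactly when $t\notin S$. The filtered mean and variance are
\[
\tilde\mu(x,S)=\frac1h\sum_{t\in S}y_t(x),\qquad
\tilde V(x,S)=\frac1h\sum_{t\in S}\bigl(y_t(x)-\tilde\mu(x,S)\bigr)^2 .
\]
The problem introduced in \cite{Puerto} is
\begin{equation}\tag{P}\label{P}
\begin{aligned}
\min\quad & \tilde V(x,S)\\
\text{s.t.}\quad & \tilde\mu(x,S)\ge\mu_0,\\
& \textstyle\sum_{j=1}^n x_j=1,\quad x\ge 0,\\
& S\subseteq\{1,\ldots,T\},\quad |S|=h .
\end{aligned}
\end{equation}
We write \Peq{} for the variant with $\tilde\mu(x,S)=\mu_0$. We write \Pu{} for the variant with threshold constraints $\ell_j\le x_j\le u_j$, where $\ell_j\ge0$. All data are rational, and $L$ is the encoding length of the instance.

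\medskip
\noindent For a fixed $S$, each of these problems is a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}. Hence enumeration takes time $\binom{T}{K}L^{O(1)}$. It also follows that, for some polynomial $\pi$, the optimal value for each feasible $S$ has numerator and denominator at most $2^{\pi(L)}$.

Problem \eqref{P} is feasible if and only if the $h$ largest returns of some asset have mean at least $\mu_0$. We call \emph{zero-variance test} the question whether \eqref{P} has a feasible solution of variance zero, that is, one whose retained returns all equal some $c\ge\mu_0$. An algorithm with any finite approximation ratio performs this test.

Since $\sum_jx_j=1$, every affine function of $x$ is the return of a scenario: take as $r_{jt}$ its value at the $j$-th unit vector. We will often define scenarios in this way. Our instances have integer returns, which can be scaled down, together with $\mu_0$, to any realistic magnitude.

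\medskip
\noindent Algorithms are deterministic, logarithms are to base 2, and $a^+=\max\{a,0\}$. Boolean circuits have gates of fan-in at most two and arbitrary fan-out. Let $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. For fixed $\alpha\in(0,1)$, Stirling's formula gives
\begin{equation}\label{stirling}
\log\binom{B}{\kappa}=H(\alpha)B+O(\log B)\qquad\text{when }\kappa=\alpha B+O(1).
\end{equation}

\section{The complexity of Scenario Filtering}

We first show that hardness requires neither an equality target nor thresholds. The \emph{Sized Subset Sum} problem asks, given positive integers $a_1,\ldots,a_p$, $k$ and $w$, whether exactly $k$ of the $a_i$ sum to $w$. The \emph{Clique} problem asks whether a graph has $k$ pairwise adjacent vertices. Both are NP-complete \cite{GJ} and W[1]-hard with parameter $k$ \cite{DF}.

\begin{prop}\label{pr:one}
Problem \eqref{P} with $n=1$ is NP-hard, and it is W[1]-hard with parameter $K$.
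\end{prop}

\begin{proof}
Take an instance of Sized Subset Sum and let $A=\sum_ia_i$. We may assume $k<p$ and $w\le A$. Put
\[
K=k,\quad h=2p,\quad M=4hA^2,\quad q_0=p-k,\quad \sigma_0=A-w,\quad \mu_0=(q_0M+\sigma_0)/h .
\]
The asset has return $M+a_i$ in scenario $i=1,\ldots,p$, and return $0$ in $p+k$ further scenarios. For a filtering $S$, let $I=S\cap\{1,\ldots,p\}$, $q=|I|$ and $\sigma=\sum_{i\in I}a_i$. Then $q_0\le q\le h/2$, and
\[
h^2\tilde V=h\sum_{i\in I}(M+a_i)^2-(qM+\sigma)^2=q(h-q)M^2+2(h-q)M\sigma+\rho ,
\]
where $\rho=h\sum_{i\in I}a_i^2-\sigma^2$. We have $\rho\le hA^2$, and $\rho\ge0$ by the Cauchy--Schwarz inequality. Let
\[
\theta=q_0(h-q_0)M^2+2(h-q_0)M\sigma_0+hA^2 .
\]
If $q>q_0$, then $q(h-q)\ge q_0(h-q_0)+1$. Since $M^2>2hMA+hA^2$, this gives $h^2\tilde V>\theta$.

If $q=q_0$, the return constraint reads $\sigma\ge\sigma_0$. For $\sigma\ge\sigma_0+1$ we get $h^2\tilde V\ge\theta-hA^2+2M>\theta$, while for $\sigma=\sigma_0$ we get $h^2\tilde V\le\theta$. Thus a feasible solution of variance at most $\theta/h^2$ exists if and only if $k$ of the numbers, the filtered ones, sum to $w$.
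\end{proof}

With more assets, approximation is hard too. The next reduction is in the spirit of those known for LTS \cite{Bernholt} and for maximum feasible subsystems \cite{GKR}. We include it to delimit the algorithm of Section 3.3.

\begin{prop}\label{pr:clique}
The zero-variance test is strongly NP-hard, and it is W[1]-hard with parameter $n$.
\end{prop}

\begin{proof}
Take a Clique instance with vertices $1,\ldots,M$ and at least one edge. Let $n=k+1$, $\mu_0=0$ and $v_i=kMx_i$ for $i\le k$. Create the following groups of scenarios:
\begin{itemize}
\item one group consisting of a single scenario with return $0$;
\item for each $i\le k$, a group with returns $v_i-a$, for $a=1,\ldots,M$;
\item for each $i<j\le k$, a group with returns $v_i+Mv_j-a-Mb$, for the ordered pairs $(a,b)$ of adjacent vertices.
\end{itemize}
Let $h$ be the number of groups. For every $x$, the returns within a group are distinct. So a solution of variance zero retains one scenario per group, each with return $0$. This says that $v_1,\ldots,v_k$ are pairwise adjacent vertices. Conversely, a clique gives such a solution, with $x_i=v_i/(kM)\le1/k$ and the remaining capital in asset $k+1$.
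\end{proof}

\subsection{The feasibility problems}

The hardness of \Peq{} proved in \cite{Puerto} is only weak, and enumeration can be beaten by the meet-in-the-middle method of Horowitz and Sahni \cite{HS}.

\begin{prop}\label{pr:eq}
Feasibility of \Peq{} can be tested in pseudo-polynomial time for integer returns, and in time $\binom{T}{K}^{1/2}L^{O(1)}$ in general.
\end{prop}

\begin{proof}
The problem is feasible if and only if there are a filtering $S$ and assets $j,j'$ with
\begin{equation}\label{twoassets}
\sum_{t\in S}r_{jt}\le h\mu_0\le\sum_{t\in S}r_{j't}.
\end{equation}
Fix $j$ and $j'$. Dynamic programming over the number of retained scenarios and the two partial sums proves the first claim.

For the second, arrange the scenarios on a cycle and consider its $T$ windows of length $T_1=\lfloor T/2\rfloor$. The number of filtered scenarios in a window has average $KT_1/T$, and it changes by at most one between consecutive windows. So it equals $K_1=\lfloor KT_1/T\rfloor$ for some window.

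For each window, list the pairs of partial sums for the $\binom{T_1}{K_1}$ choices inside it and for the $\binom{T-T_1}{K-K_1}$ choices outside it. These two binomial coefficients have product at most $\binom TK$. Their ratio is $T^{O(1)}$, because their arguments differ by $O(1)$. Hence both are at most $\binom TK^{1/2}T^{O(1)}$. Sort the second list by its first coordinate and store the prefix maxima of its second coordinate. One binary search for each element of the first list then decides \eqref{twoassets}.
\end{proof}

Upper bounds make feasibility much harder. In the proof of part (b) below, the covering of the cube by spheres adapts the covering codes of Dantsin et al.\ \cite{Dantsin}.

\begin{theorem}\label{th:caps}
Consider the instances of \Pu{} in which $\ell_j=0$ for all $j$ and all $u_j$ are equal.
\begin{itemize}
\item[(a)] Testing feasibility is strongly NP-complete, even if all returns are $0$ or $1$.
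\item[(b)] Let $\alpha\in(0,1)$ be rational and $\varepsilon\in(0,1)$. Suppose that feasibility can be tested in time $\binom TK^{1-\varepsilon}L^{O(1)}$ when $K=\lfloor\alpha T\rfloor$ and the returns are integers of absolute value $O(T)$. Then satisfiability of CNF formulas with $N$ variables and $m$ clauses of arbitrary width can be decided in time $2^{(1-\delta)N}(N+m)^{O(1)}$, where $\delta=\min\{1/4,\varepsilon H(\alpha)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The set $S$ is a certificate of feasibility. Given a graph and a clique size $h\ge2$, take a scenario for each vertex and an asset for each edge. The asset has return $1$ at the ends of the edge and $0$ elsewhere. Put $\mu_0=2/h$ and $u_j=1/\binom h2$. The target is reached exactly when every asset held has both ends in $S$. The bounds allow this exactly when there are $\binom h2$ such assets, that is, when $S$ is a clique.

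(b) We first decide with one feasibility test whether a formula on $z_1,\ldots,z_T$ has a satisfying assignment with exactly $K$ ones. We may assume that no clause contains a variable twice. Consider a clause with literals $\lambda_1,\ldots,\lambda_p$, each of the form $z_t$ or $1-z_t$, and let $v=\sum_i\lambda_i$. On $\{0,1\}^T$ we have
\begin{equation}\label{clause}
v^++\sum_{i=2}^{p}(v-i)^++\sum_{i<i'}\Bigl[(\lambda_i-\lambda_{i'})^++(1-\lambda_i)^+\Bigr]=\min\{v,1\}+\binom p2 .
\end{equation}
Indeed, the bracket equals $1-\lambda_i\lambda_{i'}$, so the last sum is $\binom p2-\binom v2$. Moreover $\binom v2=\sum_{i\ge1}(v-i)^+$ and $v-(v-1)^+=\min\{v,1\}$.

Add \eqref{clause} over the clauses. We obtain $k=O(mT^2)$ affine functions $f_1,\ldots,f_k$ and an integer $\theta$ such that $\sum_jf_j(z)^+\le\theta$, with equality exactly at the satisfying assignments. Write $f_j(z)=\gamma_{j0}+\sum_t\gamma_{jt}(1-z_t)$, where $|\gamma_{jt}|\le1$ for $t\ge1$ and $|\gamma_{j0}|\le T$. An asset with returns $r_{jt}=\gamma_{j0}+h\gamma_{jt}$ has filtered mean $f_j(z)$. Take these $k$ assets and $k$ assets with zero returns, and set all upper bounds to $1/k$. For a given $z$, the largest filtered mean of a portfolio is then $\frac1k\sum_jf_j(z)^+$. So $\mu_0=\theta/k$ gives the required instance.

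Now let a formula on $N$ variables be given. By adding unused variables, we may assume $N=4B$ with $B$ large. Put $T=N$ and $K=\lfloor\alpha N\rfloor=\kappa_1+\cdots+\kappa_4$, where the $\kappa_i$ differ by at most one. For each $i$ we construct $C_i\subseteq\{0,1\}^B$ such that every word is at Hamming distance exactly $\kappa_i$ from some word of $C_i$. By averaging, some center covers at least a fraction $\binom B{\kappa_i}2^{-B}$ of the words that are still uncovered. The greedy choice therefore ends after at most $\lceil B2^B/\binom B{\kappa_i}\rceil$ steps, in total time $2^{3B}B^{O(1)}$.

By \eqref{stirling}, the set $C=C_1\times\cdots\times C_4$ has at most $2^{(1-H(\alpha))N}N^{O(1)}$ words. Every assignment is at distance exactly $K$ from one of them. For each word of $C$, negate the variables in its support and apply the test above. The total time is at most
\[
\Bigl(2^{3N/4}+2^{(1-H(\alpha))N}\,2^{(1-\varepsilon)H(\alpha)N}\Bigr)(N+m)^{O(1)} .\qedhere
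\]
\end{proof}

\subsection{The equivalence with circuit satisfiability}

We return to the basic Problem \eqref{P}. In our reduction, the filtering chooses the input of a circuit and the portfolio evaluates it. That linear constraints can evaluate a circuit is the idea behind the P-completeness of linear programming \cite{DLR}, and the splitting of the inputs into groups is as in \cite{PW}. The difficulty is that each constraint costs a scenario. When $K/T$ is fixed, a tight reduction from $N$ inputs can afford only $o(N)$ constraints. We therefore let one pair of scenarios transmit many bits, by prescribing the first two moments of a random integer.

\medskip
\noindent Fix integers $g\ge1$ and $1\le\kappa<B$. A \emph{network} is an acyclic digraph $(\mathcal N,\mathcal A)$ with a finite, possibly empty, set of states $\Omega_v$ at each node $v$. Each arc $a=(u,v)$ carries two maps $\mathrm{out}_a:\Omega_u\to\mathbb Z$ and $\mathrm{in}_a:\Omega_v\to\mathbb Z$. We require the following.
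\begin{itemize}
\item There are $g$ \emph{input nodes}. No arc enters them, and their states are the $\kappa$-subsets of $\{1,\ldots,B\}$.
\item At every other node $v$, a state $\omega$ is determined by the values $\mathrm{in}_a(\omega)$ on the arcs entering $v$.
\end{itemize}
The network is \emph{consistent} if one can choose a state $\omega_v$ at every node so that $\mathrm{out}_a(\omega_u)=\mathrm{in}_a(\omega_v)$ for all arcs $a=(u,v)$.

\begin{lemma}\label{le:portfolio}
Let a network be given explicitly, and let $K\ge g\kappa$ and $h\ge g(B-\kappa)+|\mathcal N|+2|\mathcal A|$. One can construct an instance of \eqref{P} with these values of $K$ and $h$ that has a feasible solution of variance zero if and only if the network is consistent. The time is polynomial in $T=K+h$ and in the size of the network.
\end{lemma}

\begin{proof}
Take an asset for each pair $(v,\omega)$ with $\omega\in\Omega_v$, and write $w_{v\omega}=|\mathcal N|\,x_{v\omega}$. Set $\mu_0=1$ and create scenarios with the following returns:
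\begin{align}
&\sum_{\omega\not\ni t}w_{v\omega}-B\sum_{\omega\ni t}w_{v\omega}
&&\text{for each input node $v$ and $t=1,\ldots,B$},\label{block}\\
&\sum_{\omega}w_{v\omega}
&&\text{for each node $v$},\label{node}\\
&1+\sum_{\omega}w_{v\omega}\,\mathrm{in}_a(\omega)^i-\sum_{\omega}w_{u\omega}\,\mathrm{out}_a(\omega)^i
&&\text{for each arc $a=(u,v)$ and $i=1,2$}.\label{arc}
\end{align}
Add $K-g\kappa$ scenarios with constant return $0$, and then scenarios with constant return $1$ until there are $T$ in all.

Suppose that the states $\omega_v$ are consistent. Put $w_{v\omega_v}=1$ and all other weights equal to $0$. Filter the constant zero scenarios and the scenarios \eqref{block} with $t\in\omega_v$. These are $K$ scenarios, and all the others have return $1$.

Conversely, suppose that all retained returns equal some $c\ge1$. Then the constant zero scenarios are filtered. Consider an input node $v$ and a set $R\subseteq\{1,\ldots,B\}$ of size $B-\kappa+1$. Every state of $v$ meets $R$, so the returns \eqref{block} with $t\in R$ have sum
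\[
\sum_\omega w_{v\omega}\bigl(|R\setminus\omega|-B\,|R\cap\omega|\bigr)\le0 .
\]
They cannot all be retained, and so at least $\kappa$ scenarios \eqref{block} are filtered for each input node. This exhausts $K$. Hence exactly $\kappa$ are filtered for each input node, and all of \eqref{node} and \eqref{arc} are retained.

The returns \eqref{node} sum to $|\mathcal N|$. Thus $c=1$, and each $w_v=(w_{v\omega})_\omega$ is a probability distribution. We show, in topological order, that each $w_v$ is concentrated on one state $\omega_v$.

At an input node, a return \eqref{block} equals $1$ only if no state in the support contains $t$. This holds for $B-\kappa$ values of $t$, which leaves one possible state. Now let $v$ be another node and $a=(u,v)$ an entering arc. By \eqref{arc}, the mean of $\mathrm{in}_a$ under $w_v$ is $\mathrm{out}_a(\omega_u)$, and its second moment is $\mathrm{out}_a(\omega_u)^2$. So $\mathrm{in}_a$ equals $\mathrm{out}_a(\omega_u)$ on the whole support of $w_v$. These values determine the state, which completes the induction and proves consistency.
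\end{proof}

A network with one node per gate would be too large for a fixed ratio $K/T$. The next lemma packs the wires into bundles, in the way that external distribution sorting moves records in blocks \cite{AV}.

\begin{lemma}\label{le:routing}
Let a circuit have $N$ inputs and $s\ge1$ gates. Let $b\ge1$ be an integer with $gb\ge N$ and $2^b\le\binom B\kappa$, and put $q=g+\lceil s/b\rceil$. There is a network with $|\mathcal N|+2|\mathcal A|=O(q\log^2q)$ that is consistent if and only if the circuit is satisfiable. It can be constructed in time polynomial in $q$ and $\binom B\kappa$.
\end{lemma}

\begin{proof}
Split the inputs into $g$ groups of at most $b$. Order the gates topologically and split them into $\lceil s/b\rceil$ consecutive groups of at most $b$. Call all these groups \emph{chunks}, and number them with the input groups first. Append empty chunks until their number is a power of two; this at most doubles it. Each chunk is a node. \emph{Dyadic intervals} are those obtained by repeatedly halving the sequence of chunks, including the whole sequence.

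A \emph{packet} is a wire whose origin and destination lie in different chunks. Each chunk is the destination of at most $2b$ packets. Fix a total order of the packets in which the chunk of origin is nondecreasing.

Let $I$ be a dyadic interval with $|I|\ge2$, and let $J$ be a dyadic interval contained in the right half of $I$. Let $P(I,J)$ be the ordered list of packets with origin in the left half of $I$ and destination in $J$. It has at most $2b|J|$ entries. Cut it into at most $|J|$ consecutive pieces of at most $2b$ packets, and make each piece a node.

For each packet there is exactly one $I$ that has its origin in the left half and its destination $j$ in the right half. Let $J_0\supset J_1\supset\cdots\supset\{j\}$ be the dyadic intervals that contain $j$, starting with that right half. The packet travels from its chunk of origin through its pieces of $P(I,J_0),P(I,J_1),\ldots,P(I,\{j\})$, and then to chunk $j$. Join two nodes by one arc if some packet passes directly from the first to the second. The digraph is acyclic. To obtain a topological order, insert the pieces of each $I$ between its two halves, by decreasing $|J|$.

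We count the arcs for a fixed $I$. Let $J'$ be a half of $J$. Along the list $P(I,J')$, the index of the piece of $P(I,J)$ and that of the piece of $P(I,J')$ are both nondecreasing. So at most $|J|+|J'|=3|J'|$ arcs join the two lists. For the same reason, at most $|I|$ arcs go from chunks to the first list. At most $|I|/2$ arcs go from the last lists to chunks. Thus $I$ contributes $O(|I|\log|I|)$ nodes and arcs, and the total over all $I$ is $O(q\log^2q)$.

It remains to define the states. For an input chunk, map the $\kappa$-subsets of $\{1,\ldots,B\}$ onto the assignments of its inputs. For every other node, the states are the assignments of bits to the packets that enter it; there are at most $4^b$ of them. A state determines the bits of the packets that leave the node: a piece forwards them, and a chunk of gates computes them. In the chunk of the output gate, keep only the states for which the output is $1$. Finally, $\mathrm{out}_a$ and $\mathrm{in}_a$ give the integer whose binary digits are the bits of the packets on $a$, in the fixed order.

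Consistent states preserve the bit of each packet along its route. They therefore describe an evaluation of the circuit with output $1$, and every such evaluation gives consistent states.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:equiv}
The following statements are equivalent.
\begin{itemize}
\item[(a)] For some $\varepsilon>0$, Problem \eqref{P} can be solved in time $\binom TK^{1-\varepsilon}L^{O(1)}$.
\item[(b)] For some $\varepsilon>0$, the zero-variance test can be performed in time $\binom TK^{1-\varepsilon}L^{O(1)}$.
\item[(c)] For some $\varepsilon>0$, satisfiability of circuits with $N$ inputs and $s$ gates can be decided in time $2^{(1-\varepsilon)N}(N+s)^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
We may take $\varepsilon<1$ throughout. Clearly (a) implies (b).

Assume (b). Let $g$ be a constant to be chosen. Apply Lemma \ref{le:routing} with $b=\lceil N/g\rceil$, $B=2^b$ and $\kappa=1$. Then apply Lemma \ref{le:portfolio} with $K=g$ and
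\[
T=g2^b+|\mathcal N|+2|\mathcal A|\le2^{N/g}(N+s)^{O(1)} .
\]
The construction time and $L$ are bounded by a polynomial in $T$ whose degree does not depend on $g$. Since $\binom TK\le T^g$, we decide satisfiability in time $O(T^{(1-\varepsilon)g+\gamma})$, with $\gamma$ independent of $g$. For $g\ge2\gamma/\varepsilon$, this is at most $2^{(1-\varepsilon/2)N}(N+s)^{O(1)}$. Hence (c) holds.

Assume (c). Given an instance of \eqref{P} and a rational $\theta$ of polynomial size, consider the following polynomial-time procedure. It reads $N=\lceil\log\binom TK\rceil$ bits as the lexicographic rank of a filtering $S$, rejecting ranks that are out of range. It then solves the quadratic program for $S$, and accepts if this is feasible with value at most $\theta$. The procedure can be converted in polynomial time into a circuit with $N$ inputs and $L^{O(1)}$ gates. So we can compare the optimum with $\theta$ in time $\binom TK^{1-\varepsilon}L^{O(1)}$.

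Distinct values of the quadratic programs differ by at least $2^{-2\pi(L)}$. If the instance is feasible, binary search therefore finds, in polynomially many steps, a $\theta$ for which exactly the optimal filterings are accepted. Fixing the inputs of the circuit one at a time yields such a filtering, and its quadratic program yields the portfolio. Hence (a) holds.
\end{proof}

The proof that (b) implies (c) uses instances in which $K$ is small compared with $T$. The same lemmas also apply when a fixed percentage of the scenarios is filtered.

\begin{theorem}\label{th:ratio}
Let $\alpha\in(0,1)$ be rational and $\varepsilon\in(0,1)$. Suppose that the zero-variance test can be performed in time $\binom TK^{1-\varepsilon}L^{O(1)}$ when $K=\lfloor\alpha T\rfloor$. Then satisfiability of circuits with $N$ inputs and at most $N^2/\log^4N$ gates can be decided in time $2^{(1-\varepsilon)N+o(N)}$.
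\end{theorem}

\begin{proof}
Put $b=\lceil N/\log N\rceil$ and $g=\lceil N/b\rceil$, so that $gb=N+o(N)$. Let $B$ be the least integer with $\binom B{\lfloor\alpha B\rfloor}\ge2^b$, and let $\kappa=\lfloor\alpha B\rfloor$. By \eqref{stirling}, $H(\alpha)B=b+O(\log b)$. In Lemma \ref{le:routing} we have $q=O(N/\log^3N)$, so $D=|\mathcal N|+2|\mathcal A|$ is $O(N/\log N)$. Set
\[
T=gB+\left\lceil\frac{D+g}{1-\alpha}\right\rceil,\qquad K=\lfloor\alpha T\rfloor .
\]
Then $K\ge g\kappa$ and $h\ge(1-\alpha)T\ge g(B-\kappa)+D$, so Lemma \ref{le:portfolio} applies. Since $\binom B\kappa\le2^B=2^{o(N)}$, the construction time and $L$ are $2^{o(N)}$. Finally $H(\alpha)T=N+o(N)$, and so $\binom TK=2^{N+o(N)}$.
\end{proof}

\subsection{The approximation algorithm}

By Propositions \ref{pr:one} and \ref{pr:clique}, a polynomial algorithm can be expected neither for exact solution with few assets nor for approximation with many. We now solve the remaining case. We treat \Pu, which contains \eqref{P}, and denote by $X$ the polytope of the portfolios that satisfy the thresholds.

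Let $d=n+1$ and $a_t=(r_{1t},\ldots,r_{nt},-1)\in\mathbb R^d$. For $v=(x,c)\in\mathbb R^d$ and a set $R$ of scenarios, define
\[
Q_R(v)=\sum_{t\in R}(a_t\cdot v)^2 .
\]
Then $\sqrt{Q_R}$ is a seminorm, and $h\tilde V(x,S)=\min_cQ_S(x,c)$.

The plan is to lay a grid in the seminorm of the unknown optimal filtering, and to solve a knapsack problem at each candidate point. Rounding a portfolio to a nearby grid point could violate the return constraint. We avoid this by trying all vertices of each cell.

The first step is to approximate the seminorm. It combines the barycentric spanners of Awerbuch and Kleinberg \cite{AK} with the peeling idea of Agarwal et al.\ \cite{AHY}.

\begin{lemma}\label{le:norm}
Let $\Lambda=1+4Kd^3$. In time $(n+K)^{O(n)}L^{O(1)}$ one can list a family $\mathcal U$ of nonempty sets of scenarios with the following property. For every filtering $S$, some $U\in\mathcal U$ satisfies $Q_S\le Q_U\le\Lambda Q_S$ on $\mathbb R^d$.
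\end{lemma}

\begin{proof}
Call $J\subseteq R$ a \emph{$\beta$-spanner} of $R$ if the vectors $a_t$, $t\in J$, are independent and every $a_t$, $t\in R$, is a combination of them with coefficients in $[-\beta,\beta]$. Suppose that a vector has coefficient $\lambda$ on a member of a basis. Exchanging the two multiplies the Gram determinant by $\lambda^2$. Hence a basis of maximum Gram determinant is a $1$-spanner. Also, exchanging as long as some $|\lambda|>2$ produces a $2$-spanner in $L^{O(1)}$ steps, since all Gram determinants have polynomial encoding length.

Remove a $2$-spanner $Y_1$ from the set of all scenarios, then a $2$-spanner $Y_2$ from the rest, and so on. Stop after $K+1$ rounds, or when no scenario is left. The union $Y$ of these layers has at most $d(K+1)$ elements. For every nonempty $J\subseteq Y$ with independent vectors, put into $\mathcal U$ the set $U(J)$ of all $t$ such that $a_t$ is a combination of those vectors with coefficients in $[-2d,2d]$. There are at most $(|Y|+1)^d$ such sets.

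Let $S$ be a filtering. If some scenario lies outside $Y$, there are $K+1$ disjoint nonempty layers, and one of them, $Y_i$, is contained in $S$. In particular, $S\cap Y\neq\emptyset$ in every case. Let $J$ be a $1$-spanner of $S\cap Y$. Each $a_t$ with $t\notin Y$ is a combination of the at most $d$ vectors of $Y_i$ with coefficients in $[-2,2]$. It follows that $S\subseteq U(J)$, which gives the first inequality.

For $t\in U(J)$, the Cauchy--Schwarz inequality gives $(a_t\cdot v)^2\le4d^3Q_J(v)\le4d^3Q_S(v)$. Since $|U(J)\setminus S|\le K$, the second inequality follows.
\end{proof}

The second step is the classical rounding for knapsack problems \cite{IK}.

\begin{lemma}\label{le:knapsack}
Let $v=(x,c)$ be rational and $\eta\in(0,1]$. Among the filterings $S$ with $\tilde\mu(x,S)\ge\mu_0$, one can find one that minimizes $Q_S(v)$ within a factor $1+\eta$, or decide that there is none. The time is polynomial in $L$, the size of $v$, and $1/\eta$.
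\end{lemma}

\begin{proof}
Give scenario $t$ the cost $(a_t\cdot v)^2$. Try each possible value $\bar c$ of the largest cost in an optimal $S$, and exclude the scenarios of larger cost. If $\bar c>0$, round the other costs down to multiples of $\eta\bar c/T$. The total cost now takes at most $T^2/\eta+1$ values. For each of them and each cardinality, dynamic programming finds a set with the largest sum of returns $y_t(x)$.

Take a set of size $h$ and least rounded cost whose sum of returns is at least $h\mu_0$. For the correct $\bar c$, its true cost exceeds the minimum by at most $\eta\bar c$, and $\bar c$ is at most the minimum. Return the best set over all values of $\bar c$.
\end{proof}

For $U\in\mathcal U$, complete squares in $Q_U$ and rescale the resulting linear forms by powers of two. This gives, in polynomial time, at most $d$ rational linear forms $\varphi_i$ with
\begin{equation}\label{forms}
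\sum_i\varphi_i(v)^2\le Q_U(v)\le4\sum_i\varphi_i(v)^2 .
\end{equation}
Given $\sigma\ge0$ and $\eta>0$, divide $[-2\Lambda\sigma,2\Lambda\sigma]$ into $\lceil8\Lambda d/\eta\rceil$ equal closed intervals; for $\sigma=0$ they are all $\{0\}$. A \emph{cell} of $(U,\sigma)$ is the set of $v\in X\times\mathbb R$ for which each $\varphi_i(v)$ lies in a prescribed one of these intervals.

On a cell, both $x$ and $Q_U$ are bounded, and hence so is $c$. A cell is therefore a polytope. It is described by one equation and at most $4d$ inequalities, so its vertices can be listed by solving $2^{O(d)}$ linear systems. The intervals have length at most $\eta\sigma/(2d)$, so \eqref{forms} gives
\begin{equation}\label{diam}
Q_U(v-v')\le\eta^2\sigma^2\qquad\text{for $v,v'$ in the same cell.}
\end{equation}

\begin{algorithm}[ht]
\caption{Approximation scheme}\label{alg}
\begin{algorithmic}[1]
\State set $\eta=1/\lceil7/\varepsilon\rceil$ and compute $\mathcal U$ by Lemma \ref{le:norm}
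\For{$U\in\mathcal U$ and $\sigma\in\{0\}\cup\{2^i: i\in\mathbb Z,\ |i|\le\pi(L)+L\}$}
\For{each vertex $v=(x,c)$ of each cell of $(U,\sigma)$}
\State apply Lemma \ref{le:knapsack} to $v$, and record $(x,S)$ if it returns a set $S$
\EndFor
\EndFor
\State \Return a recorded pair of least variance, or ``infeasible'' if there is none
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fptas}
Let $\varepsilon\in(0,1]$. Algorithm \ref{alg} runs in time $((n+K)/\varepsilon)^{O(n)}L^{O(1)}$. It either correctly reports that \Pu{} is infeasible, or returns a feasible solution whose variance is at most $1+\varepsilon$ times the optimum. In particular, \eqref{P} and \Pu{} have a fully polynomial approximation scheme for every fixed $n$.
\end{theorem}

\begin{proof}
Each pair $(U,\sigma)$ has at most $\lceil8\Lambda d/\eta\rceil^d$ cells. Together with Lemmas \ref{le:norm} and \ref{le:knapsack}, this gives the time bound. Every recorded pair is feasible, so it remains to consider a feasible instance.

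Let $(x^*,S^*)$ be optimal, and put $v^*=(x^*,\tilde\mu(x^*,S^*))$ and $Q^*=Q_{S^*}(v^*)=h\tilde V(x^*,S^*)$. Take the set $U$ that Lemma \ref{le:norm} provides for $S^*$. Since $Q^*=0$ or $2^{-\pi(L)}\le Q^*\le T2^{\pi(L)}$, one of the listed values $\sigma$ satisfies $\sigma\le\sqrt{Q^*}\le2\sigma$. By \eqref{forms},
\[
|\varphi_i(v^*)|\le\sqrt{\Lambda Q^*}\le2\Lambda\sigma ,
\]
so $v^*$ lies in a cell of $(U,\sigma)$.

The linear function $(x,c)\mapsto\tilde\mu(x,S^*)$ attains its maximum over this cell at a vertex $\bar v=(\bar x,\bar c)$. Hence $\tilde\mu(\bar x,S^*)\ge\tilde\mu(x^*,S^*)\ge\mu_0$. By the triangle inequality, $Q_{S^*}\le Q_U$ and \eqref{diam},
\[
\sqrt{Q_{S^*}(\bar v)}\le\sqrt{Q^*}+\eta\sigma\le(1+\eta)\sqrt{Q^*}.
\]
So Lemma \ref{le:knapsack}, applied to $\bar v$, returns a filtering $S$ with
\[
h\tilde V(\bar x,S)\le Q_S(\bar v)\le(1+\eta)Q_{S^*}(\bar v)\le(1+\eta)^3Q^*\le(1+\varepsilon)Q^* .\qedhere
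\]
\end{proof}

Unless $\mathrm{FPT}=\mathrm W[1]$, neither the error nor the growth of the exponent with $n$ can be removed. Proposition \ref{pr:one} excludes an exact algorithm with running time $f(n,K)L^{O(1)}$, for any computable $f$. Proposition \ref{pr:clique} excludes any approximation ratio in time $f(n)L^{O(1)}$.

\section{Conclusions}

The weak NP-hardness results of \cite{Puerto} understate the difficulty of scenario filtering. An exact method whose worst case improves the exponent of enumeration, whatever formulation or valid inequalities it uses, would do the same for the satisfiability of every Boolean circuit, and conversely. Of the two feasibility problems, the one with an equality target behaves like a knapsack problem, whereas the one with upper bounds is as hard to speed up as CNF satisfiability. With a fixed number of assets the problem stays NP-hard, but it can be approximated to any accuracy in polynomial time without relaxing a constraint.

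Our results leave one gap. For a fixed ratio $K/T$ and no thresholds, Theorem \ref{th:ratio} covers only circuits of almost quadratic size, and its instances have $2^{o(T)}$ assets. We do not know whether the full equivalence of Theorem \ref{th:equiv} holds in that regime, or whether enumeration can be beaten there when $n$ is polynomial in $T$.

\end{document}
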